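\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{Amplitude-Constrained $\pi/2$ Pulses for Many Relaxation Rates and Sharp Eigenvalue Bounds for the Zakharov--Shabat System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask what an amplitude bound $m$ costs when one pulse must be a $\pi/2$ pulse for $n$ spin species with distinct transverse relaxation rates. The species are on resonance, longitudinal relaxation is neglected, and the duration and the final transverse magnetizations are free. When only the mean rate $\bar R<2m$ is prescribed, we determine the least energy within a factor $1+1/n$. As $n\to\infty$, the bound raises the energy per species exactly when $\bar R>\pi m/2$. When all the rates are prescribed, we find in closed form the infimum of the energy that must be supplied in excess of the bound. Both answers follow from sharp inequalities for the eigenvalues of the non-self-adjoint Zakharov--Shabat operator. As a consequence, this operator satisfies a Lieb--Thirring inequality with the semiclassical constant for all complex $L^p$ potentials, $2\leq p<\infty$, and with no finite constant for $1<p<2$.
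\end{abstract}

\maketitle

\section{Introduction}

A sample in Nuclear Magnetic Resonance (NMR) usually contains several spin species, which relax at different rates and feel the same control field. To suppress a group of them, one applies a pulse that removes the longitudinal magnetization of each. This letter studies the energy of such pulses in the presence of an amplitude bound, when the dissipation is purely transverse.

Rourke and Bush \cite{Rourke} observed that the Bloch equations are then a scattering problem of Zakharov--Shabat type \cite{ZS,Manakov}, with the relaxation rate as spectral parameter, and they constructed soliton pulses that null prescribed rates $R_j$. The trace formula of this scattering problem, which Epstein \cite{Epstein} used for minimum-energy design without relaxation, shows that the energy is at least $\sum_jR_j$. It does not see the amplitude. Klaus and Shaw \cite{Klaus} found the sharp $L^1$ threshold for the appearance of an eigenvalue. Cuenin and Siegl \cite{Cuenin} bounded weighted eigenvalue sums for general non-self-adjoint Dirac operators, without sharp constants. Much more is known for the Laplacian and for Schr\"odinger operators, through the inequalities of Berezin \cite{Berezin}, Li and Yau \cite{LiYau}, Lieb and Thirring \cite{LT}, and Aizenman and Lieb \cite{AL}. Frank, Laptev, Lieb and Seiringer \cite{FLLS} extended such bounds to complex potentials by comparing the operator with its Hermitian part. That route is closed here, because the relevant Hermitian part is a multiplication operator.

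For a single species, Stefanatos \cite{Stefanatos09} found the minimum-energy $\pi/2$ and $\pi$ pulses, and Stefanatos and Li \cite{SL} solved the same problem under a bound $|u|\leq m$, which requires $R<2m$. We consider any number of species, on both sides of this threshold, and leave the final radii free. Below the threshold we find the least energy for a given mean rate, up to the share of one species. For arbitrary distinct rates we find exactly how much energy is needed in excess of the bound. The lower bounds are Zakharov--Shabat counterparts of the Berezin--Li--Yau and Lieb--Thirring inequalities. They hold for arbitrary phase modulation and count all complex eigenvalues in the right half-plane. To our knowledge, only their common endpoint, the trace inequality above, was known.

The proof follows the spirit of the recent solution of the one-dimensional Lieb--Thirring conjecture for Schr\"odinger operators. Read and Schulz \cite{Read}, extending an argument of Benguria and Loss \cite{Benguria}, used functions of the cumulative Gram matrix of an orthonormal family. In \cite{OpenAI}, a continuation argument selects a triangular coefficient matrix and a matrix path with prescribed endpoints. We use both ideas. The new ingredient is a flow in which the triangular matrix also moves, in such a way that an exact identity holds for the non-self-adjoint problem.

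Section 2 states the two control problems and the associated eigenvalue problem. Section 3 contains the proofs and ends with a precise list of the results. Section 4 illustrates them.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Simultaneous Control of Dissipative Bloch Systems}

Write $w=(x,y)^T$ for the transverse magnetization and $u=(-u_y,u_x)^T$, where $u_x,u_y$ are the transverse components of the field. The model of \cite{SL} becomes
\begin{equation}
\label{bloch}
\dot z=-u^*w,\qquad \dot w=-Rw+uz,\qquad (z(0),w(0))=(1,0),
\end{equation}
where $^*$ is the conjugate transpose. We do not rescale time by $R$, since several rates are present. A \textit{pulse} is a square integrable control that vanishes outside some interval $[0,\tau]$. It is a \textit{$\pi/2$ pulse for the rate} $R>0$ if $z(\tau)=0$. The remaining transverse magnetization then decays, so the species is suppressed. For a field along a fixed axis we treat $u$ as a scalar, and the flip angle obeys
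\begin{equation}
\label{angle}
\dot\theta=u-\tfrac12R\sin2\theta,\qquad\theta(0)=0.
\end{equation}

With $x_+=\max(x,0)$, the \textit{energy} and the \textit{excess energy} of a pulse are
\begin{equation}
E=\frac12\int|u|^2\,dt,\qquad E^+=\frac12\int(|u|-m)_+^2\,dt.
\end{equation}
Thus $E^+$ is the least energy of an auxiliary field which, added to a field of amplitude at most $m$, produces $u$. We pose two questions.
\begin{enumerate}
\item What is the infimum $E_m(n,\bar R)$ of $E$ over the pulses with $|u|\leq m$ that are $\pi/2$ pulses for some $n$ distinct rates with arithmetic mean $\bar R$?
\item Given distinct rates $R_1,\dots,R_n$, what is the infimum $E^+_m(R_1,\dots,R_n)$ of $E^+$ over the pulses that are $\pi/2$ pulses for all of them?
\end{enumerate}

Both are questions about the operator
\begin{equation}
\label{L}
L\begin{pmatrix}a\\ b\end{pmatrix}=\begin{pmatrix}\dot a+u^*b\\ -\dot b+ua\end{pmatrix}
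\end{equation}
on $H^1(\mathbb R;\mathbb C\oplus\mathbb C^q)$, with $q=2$. Indeed, extend the solution of (\ref{bloch}) to all $t$. Then $(a,b)=e^{Rt/2}(z,w)$ solves the eigenvalue equation with $\lambda=R/2$. It decays as $t\to-\infty$, and it decays as $t\to+\infty$ exactly when $z(\tau)=0$. So \textit{$u$ is a $\pi/2$ pulse for $R$ if and only if $R/2$ is an eigenvalue of $L$.}

In the eigenvalue inequalities we allow any $q\geq1$ and any $u:\mathbb R\to\mathbb C^q$ in $L^2+L^\infty$. The case $q=1$ is the focusing Zakharov--Shabat system and $q=2$ is the Manakov system. Their customary spectral parameter is $i\lambda$, so $\RE\lambda$ is its imaginary part. Unless a finite family is specified, sums over $j$ run over all eigenvalues $\lambda_j$ with $\RE\lambda_j>0$, repeated according to algebraic multiplicity.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Derivation of the Energy Bounds}

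It suffices to estimate finite families $\lambda_1,\dots,\lambda_n$, that is, the eigenvalues of $L$ on an $n$-dimensional invariant subspace. Choose an orthogonal Schur basis of this subspace and use its elements as the columns of a matrix $\Psi(t)$. From now on $a$ is the first row of $\Psi$ and $b$ is the remaining $q\times n$ block. After normalization,
\begin{equation}
\label{schur}
\dot a=a\Lambda-u^*b,\qquad \dot b=-b\Lambda+ua,\qquad\int\Psi^*\Psi\,dt=2I,
\end{equation}
where $\Lambda$ is upper triangular with diagonal $\lambda_1,\dots,\lambda_n$. Since $\Psi\in H^1$, it is bounded and tends to zero at $\pm\infty$.

Fix a smooth function $f:(0,1)\to(0,1)$, to be chosen later, and put
\begin{equation}
K(\nu,\nu')=\frac{f(\nu)-f(\nu')}{\nu-\nu'},\qquad h(\nu)=\frac1{2\sqrt{f(\nu)(1-f(\nu))}},
\end{equation}
with $K(\nu,\nu)=f'(\nu)$. For a Hermitian matrix $N$ with eigenvalues $\nu_i$, let $F=f(N)$. Let $D[H]$ be the matrix obtained by multiplying the $(i,k)$ entry of $H$, in an orthonormal eigenbasis of $N$, by $K(\nu_i,\nu_k)$. On Hermitian $H$ this is the derivative of the smooth map $N\mapsto f(N)$ \cite[Section V.3]{Bhatia}. Entry by entry we see that, for every $H$,
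\begin{equation}
\label{Drules}
D\big[[N,H]\big]=\big[N,D[H]\big]=[F,H],\qquad D[FH]=FD[H].
\end{equation}
Throughout, $\|\cdot\|$ is the Hilbert--Schmidt norm.

We first derive an identity valid for every $f$. Each of the two control problems then corresponds to a choice of $f$.

\subsection{An Auxiliary Boundary Value Problem}

Consider an upper triangular matrix $C(t)$ with positive diagonal and a Hermitian matrix $N(t)$. Set
\begin{equation}
A=C^*a^*aC,\quad B=C^*b^*bC,\quad X=CFC^*,\quad Y=C(I-F)C^*,
\end{equation}
and let $Z$ be the unique upper triangular matrix with real diagonal such that
\begin{equation}
\label{Z}
Z+Z^*=D[B-A].
\end{equation}
We let $C$ and $N$ evolve according to
\begin{equation}
\label{flow}
\dot C=CZ,\qquad \dot N=FA+(I-F)B+[N,Z].
\end{equation}
The first equation preserves the form of $C$. The second preserves Hermiticity, because by (\ref{Drules}) its right side minus the adjoint of that side is $[F,A-B]+[N,Z+Z^*]=0$.

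We record two consequences of (\ref{flow}). The first is
\begin{equation}
\label{conj}
\frac d{dt}\big(CNC^{-1}\big)=C\big(FA+(I-F)B\big)C^{-1}=Xa^*a+Yb^*b.
\end{equation}
For the second, fix $t$, take an orthonormal eigenbasis $v_i$ of $N(t)$, and define $a_i=aCv_i\in\mathbb C$, $b_i=bCv_i\in\mathbb C^q$ and
\begin{equation}
\xi_i=\bar a_ib_i,\qquad\mu_i=f(\nu_i)|a_i|^2+(1-f(\nu_i))|b_i|^2.
\end{equation}
For every smooth $\varphi$, the commutator in (\ref{flow}) drops out of the trace, and
\begin{equation}
\label{trace}
\frac d{dt}\Tr\varphi(N)=\Tr\big(\varphi'(N)\dot N\big)=\sum_i\varphi'(\nu_i)\mu_i.
\end{equation}
Eigenvectors are used only at a fixed time and are never differentiated. The arithmetic--geometric mean inequality gives
\begin{equation}
\label{amgm}
|\xi_i|\leq h(\nu_i)\mu_i.
\end{equation}

We now prove the following. \textit{For any $d_1,\dots,d_n\in(0,1)$, system (\ref{flow}) has a solution on $\mathbb R$ such that $C$ has invertible limits at $\pm\infty$,}
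\begin{equation}
\label{bc}
N(\pm\infty)=N_\pm=\tfrac12\diag(1\pm d_j),
\end{equation}
\textit{and the spectrum of $N(t)$ stays in $J=[\frac{1-d}2,\frac{1+d}2]$, where $d=\max_jd_j$.}

Modify $f$ outside a neighborhood of $J$ so that it becomes a smooth function $\mathbb R\to[\delta,1-\delta]$ with $|f'|\leq\ell$, for some $\delta,\ell>0$. For $s\in[0,1]$, replace $f$ by $f_s=(1-s)/2+sf$, which obeys the same bounds. Multiply both right sides of (\ref{flow}) by $\chi(\Tr N)$, where $\chi$ is smooth, $0\leq\chi\leq1$, $\chi=1$ on $(-\infty,n]$ and $\chi=0$ on $[n+1,\infty)$. Let $\mathcal U$ be the set of upper triangular matrices with positive diagonal, and start from
\[
C(-\infty)=C_0\in\mathcal U,\qquad N(-\infty)=N_-.
\]
The vector field is smooth in $(C,N,s)$ and linear in the integrable functions $a^*a$ and $b^*b$. Local existence, uniqueness and continuous dependence therefore hold on $[-\infty,\infty]$ as on a compact interval.

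Along a solution, $\Tr\dot N\geq\delta\chi\Tr(A+B)$ and $0<\Tr N\leq n+1$. Hence
\begin{equation}
\label{apriori}
\int\chi\Tr(A+B)\,dt\leq(n+1)/\delta.
\end{equation}
Also $\|Z\|\leq\|Z+Z^*\|\leq\ell\Tr(A+B)$. Write $C=C_0V$. By Gronwall's inequality, $V$, $V^{-1}$ and $N$ are bounded by a constant $M$ independent of $t$, $s$ and $C_0$. So the solution exists up to $t=+\infty$, and $\mathcal N_s(C_0)=N(+\infty)$ is continuous in $(s,C_0)$.

Next we show that the solutions of $\mathcal N_s(C_0)=N_+$, $0\leq s\leq1$, lie in one compact subset of $\mathcal U$. For such a solution $\Tr N\leq\Tr N_+<n$, so $\chi=1$ throughout. Since $\Tr(A+B)=\|\Psi C\|^2$, equations (\ref{schur}) and (\ref{apriori}) give
\[
2\|C_0\|^2=\int\|\Psi CV^{-1}\|^2\,dt\leq M^2(n+1)/\delta.
\]
By (\ref{bc}), the matrix
\begin{equation}
\label{G}
G=\big[CNC^{-1}\big]_{-\infty}^{+\infty}=\int(Xa^*a+Yb^*b)\,dt
\end{equation}
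is upper triangular with diagonal $d_1,\dots,d_n$. The integral equals
\[
C_0\int V\big(FC^*a^*a+(I-F)C^*b^*b\big)\,dt,
\]
and the second factor is uniformly bounded. Taking determinants bounds $\det C_0$ away from zero. Together with the bound on $\|C_0\|$, this gives the compactness.

For $s=0$ we have $F=I/2$ and $Z=0$, so $\mathcal N_0(C_0)=N_-+C_0^*C_0$ whenever the cutoff is inactive. The only solution is then $C_0=\diag(\sqrt{d_j})$. It is nondegenerate, because the Cholesky map $C_0\mapsto C_0^*C_0$ is a diffeomorphism from $\mathcal U$ onto the positive definite matrices. The Brouwer degree at $N_+$, on a relatively compact open subset of $\mathcal U$ containing all the solutions, is thus $\pm1$. By homotopy invariance there is a solution for $s=1$.

Finally, by (\ref{trace}), $\Tr\varphi(N)$ is nondecreasing when $\varphi$ is. Take a nondecreasing $\varphi$ that is positive to the right of $J$ and zero elsewhere. Then $\Tr\varphi(N)$ vanishes at both ends, hence everywhere, and no eigenvalue lies to the right of $J$. The left side is treated in the same way. So the modification of $f$ is never felt, and the statement is proved.

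\subsection{The Sum Rule}

Along the solution just constructed, (\ref{Drules}), (\ref{Z}) and (\ref{flow}) give
\begin{align*}
C^{-1}\dot X(C^*)^{-1}&=ZF+FZ^*+D[\dot N]\\
&=F(Z+Z^*)+FD[A]+(I-F)D[B]=D[B],\\
C^{-1}\dot Y(C^*)^{-1}&=Z+Z^*-D[B]=-D[A].
\end{align*}
This cancellation is the reason for the choice (\ref{Z}). Let $Q=aXa^*-\Tr(bYb^*)$. Using (\ref{schur}) and $X+Y=CC^*$, we find
\begin{align}
\label{Qdot}
\dot Q={}&2\RE\Tr\big(\Lambda(Xa^*a+Yb^*b)\big)-2\RE\big(u^*bCC^*a^*\big)\nonumber\\
&+\Tr\big(AD[B]\big)+\Tr\big(BD[A]\big).
\end{align}
Here $bCC^*a^*=\sum_i\xi_i$. In the basis $v_i$ the entries of $A$ and $B$ are $\bar a_ia_k$ and $b_i^*b_k$, so each of the last two traces equals $\sum_{i,k}K(\nu_i,\nu_k)\xi_i^*\xi_k$.

Every term of (\ref{Qdot}) is bounded by a multiple of the integrable function $(1+|u|)\|\Psi\|^2$, and $Q(\pm\infty)=0$. By (\ref{G}), the first term integrates to $2\RE\Tr(\Lambda G)$. Both $\Lambda$ and $G$ are upper triangular, so $\Tr(\Lambda G)=\sum_jd_j\lambda_j$. We obtain the \textit{sum rule}
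\begin{equation}
\label{sumrule}
\sum_{j=1}^nd_j\RE\lambda_j=\int W\,dt,\qquad
W=\RE\sum_iu^*\xi_i-\sum_{i,k}K(\nu_i,\nu_k)\,\xi_i^*\xi_k.
\end{equation}

\subsection{Bounded Control}

In this subsection $u\in L^2$ and $|u|\leq m$, with $m>0$.

\subsubsection{Lower bound}

Fix $\alpha\in(0,\pi/2]$ and choose
\begin{equation}
f=\frac{\rho^2}{1+\rho^2},\qquad\rho(\nu)=\Big(\frac\nu{1-\nu}\Big)^{\alpha/\pi},\qquad\text{so that}\quad h=\frac{\rho+\rho^{-1}}2.
\end{equation}
This $f$ is the composition of the maps $\nu/(1-\nu)$, $x^{2\alpha/\pi}$ and $x/(1+x)$, which are operator monotone because $2\alpha/\pi\leq1$. By Loewner's theorem, the divided differences of an operator monotone function form a positive semidefinite kernel \cite[Chapter V]{Bhatia}. So $K$ is positive semidefinite.

We will complete the square in $W$ with the measure $d\omega=\pi^{-1}\sin\alpha\,h(\nu)\,d\nu$ on $(0,1)$, and we first integrate $K$ against it. Put $\sigma=\alpha/\pi$, $x=\nu/(1-\nu)$ and $x'=\nu'/(1-\nu')$. Then
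\[
\frac{d\nu'}{\nu-\nu'}=\Big(\frac x{x-x'}-\frac1{1+x'}\Big)\frac{dx'}{x'}.
\]
Euler's integrals
\[
\int_0^\infty\frac{x^{\sigma-1}}{1+x}\,dx=\frac\pi{\sin\alpha},\qquad
\mathrm{p.v.}\!\int_0^\infty\frac{x^{\sigma-1}}{1-x}\,dx=\pi\cot\alpha
\]
give the first formula below, and the reflection $\nu\mapsto1-\nu$ gives the second:
\begin{align*}
\mathrm{p.v.}\!\int_0^1\frac{\rho(\nu')}{\nu-\nu'}\,d\nu'&=\pi\rho(\nu)\cot\alpha-\frac\pi{\sin\alpha},\\
\mathrm{p.v.}\!\int_0^1\frac{\rho(\nu')^{-1}}{\nu-\nu'}\,d\nu'&=\frac\pi{\sin\alpha}-\frac{\pi\cot\alpha}{\rho(\nu)}.
\end{align*}
Since
\[
h(\nu)K(\nu,\nu')h(\nu')=\frac{\rho(\nu)/\rho(\nu')-\rho(\nu')/\rho(\nu)}{4(\nu-\nu')},
\]
and the beta integral gives $\int_0^1h\,d\nu=\alpha/\sin\alpha$, it follows that
\begin{equation}
\label{Komega}
2\int K(\nu,\nu')\,d\omega(\nu')=1-\frac{\cos\alpha}{h(\nu)},\qquad
\iint K\,d\omega\,d\omega=\frac{2\alpha-\sin2\alpha}{4\pi}.
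\end{equation}

At a fixed time, the quadratic form of $K$ is nonnegative on the $\mathbb C^q$-valued measure $\sum_i\xi_i\delta_{\nu_i}-u\,\omega$. (Restrict $\omega$ to compact subintervals first, then use $K\geq0$ and monotone convergence.) Expanding this form with (\ref{Komega}) yields
\begin{equation}
W\leq\cos\alpha\sum_i\frac{\RE u^*\xi_i}{h(\nu_i)}+\frac{2\alpha-\sin2\alpha}{4\pi}|u|^2.
\end{equation}
By (\ref{amgm}) and $|u|\leq m$, the sum on the right is at most $m\sum_i\mu_i=m\Tr\dot N$, whose integral is $m\sum_jd_j$. Insert this in (\ref{sumrule}) and let all $d_j\to1$. Applying the result to finite families of eigenvalues with $\RE\lambda_j>m\cos\alpha$, we obtain
\begin{equation}
\label{berezin}
\sum_j(\RE\lambda_j-m\cos\alpha)_+\leq\frac{2\alpha-\sin2\alpha}{4\pi}\int|u|^2\,dt,\qquad0<\alpha\leq\frac\pi2.
\end{equation}

The right side is $O(\alpha^3)$ for small $\alpha$, which shows that $\RE\lambda_j<m$. This recovers the threshold $R<2m$ of \cite{SL}. Moreover, (\ref{berezin}) is the case $\Phi(x)=(x-m\cos\alpha)_+$ of
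\begin{equation}
\label{convex}
\sum_j\Phi(\RE\lambda_j)\leq\frac1{\pi m^2}\int|u|^2\,dt\int_0^m\Phi\big(\sqrt{m^2-k^2}\big)\,dk.
\end{equation}
Every continuous, convex, nondecreasing $\Phi$ on $[0,m]$ with $\Phi(0)=0$ is an integral of these functions against a positive measure, so (\ref{convex}) holds for all such $\Phi$.

For a $\pi/2$ pulse for $n$ distinct rates with mean $\bar R$, inequality (\ref{berezin}) gives
\begin{equation}
\label{mean}
n(\bar R-2m\cos\alpha)\leq(2\alpha-\sin2\alpha)E/\pi.
\end{equation}
The function $\alpha/\sin\alpha+\cos\alpha$ has derivative $\cos\alpha\,(\sin\alpha\cos\alpha-\alpha)/\sin^2\alpha$, so it decreases strictly from $2$ to $\pi/2$ on $(0,\pi/2]$. For $\pi m/2\leq\bar R<2m$ there is therefore a unique $\alpha$ in this interval with
\begin{equation}
\label{alpha}
\bar R=m\Big(\frac\alpha{\sin\alpha}+\cos\alpha\Big).
\end{equation}
Define
\begin{equation}
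\label{e}
e_m(\bar R)=\begin{cases}\bar R,&0<\bar R\leq\pi m/2,\\[1mm]
\pi m/(2\sin\alpha),&\pi m/2\leq\bar R<2m.\end{cases}
\end{equation}
Using (\ref{mean}) with $\alpha=\pi/2$ in the first case, and with the root of (\ref{alpha}) in the second, we get $E\geq ne_m(\bar R)$. In the second case $\bar R/e_m=(2\alpha+\sin2\alpha)/\pi$, so $e_m(\bar R)>\bar R$ as soon as $\bar R>\pi m/2$.

\subsubsection{Rectangular pulses}
\label{sec:rect}

Let $u=m$ on $[0,\tau]$, along a fixed axis. Then $\ddot z+R\dot z+m^2z=0$ with $z(0)=1$, $\dot z(0)=0$. For $R=2\sqrt{m^2-k^2}$, $0<k<m$, we find
\[
z(\tau)=\frac mk\,e^{-R\tau/2}\sin\Big(k\tau+\arcsin\frac km\Big).
\]
For each integer $1\leq j\leq m\tau/\pi$, the argument of the sine equals $j\pi$ at some $k_j<j\pi/\tau$. So this is a $\pi/2$ pulse for distinct rates
\begin{equation}
\label{rect}
R_j>2\sqrt{m^2-(j\pi/\tau)^2},\qquad1\leq j\leq m\tau/\pi.
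\end{equation}
By convergence of Riemann sums, the ratio of the two sides of (\ref{convex}) tends to $1$ as $\tau\to\infty$, for every nonzero $\Phi$ as above.

Now let $\bar R$ and $\alpha$ be related by (\ref{alpha}), and take
\begin{equation}
\label{tau}
\tau=\frac{(n+1)\pi}{m\sin\alpha},\qquad\text{so that}\quad E=\frac{m^2\tau}2=(n+1)e_m(\bar R).
\end{equation}
The function $\gamma(x)=2m\sqrt{1-x^2\sin^2\alpha}$ is concave on $[0,1]$, and (\ref{rect}) gives
\[
\frac1n\sum_{j=1}^nR_j>\frac1n\sum_{j=1}^n\gamma\Big(\frac j{n+1}\Big)\geq\frac1n\sum_{j=1}^n\gamma\Big(\frac{j-1/2}n\Big)\geq\int_0^1\gamma\,dx=\bar R.
\]
For the middle step, pair $j$ with $n+1-j$ and note that $\gamma(x)+\gamma(1-x)$ increases toward $x=1/2$. The last inequality is the midpoint rule for a concave function.

The dilation $u(t)\mapsto su(st)$ multiplies the rates, the amplitude and the energy by $s$. A suitable $s<1$ makes the mean rate exactly $\bar R$. For $\bar R<\pi m/2$, dilate the pulse obtained for $\alpha=\pi/2$ by the further factor $2\bar R/(\pi m)$. In all cases $E_m(n,\bar R)\leq(n+1)e_m(\bar R)$.

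\subsection{Control in Excess of the Bound}

We now let the amplitude exceed $m\geq0$. The cost of one species will turn out to be
\begin{equation}
\label{gint}
g_m(R)=\int_0^{\pi/2}(R\sin2\theta-2m)_+\,d\theta.
\end{equation}
It vanishes for $R\leq2m$, while for $R>2m$
\begin{equation}
\label{g}
g_m(R)=\sqrt{R^2-4m^2}-2m\arccos(2m/R).
\end{equation}

\subsubsection{Lower bound}

Choose $f(\nu)=\nu$. Then $K=1$, and with $\xi=\sum_i\xi_i$ we have
\[
W\leq|u||\xi|-|\xi|^2\leq m|\xi|+\tfrac14(|u|-m)_+^2.
\]
Here $h$ is the derivative of $\varphi(\nu)=\arcsin\sqrt\nu$. By (\ref{trace}), (\ref{amgm}) and (\ref{bc}),
\[
\int|\xi|\,dt\leq\sum_{j=1}^n\Big[\varphi\Big(\frac{1+d_j}2\Big)-\varphi\Big(\frac{1-d_j}2\Big)\Big]=\sum_{j=1}^n\arcsin d_j.
\]
The sum rule therefore gives
\[
\sum_{j=1}^n\big(d_j\RE\lambda_j-m\arcsin d_j\big)\leq\frac14\int(|u|-m)_+^2\,dt.
\]
For $m>0$, take a family with $\RE\lambda_j>m$ and set $d_j=\sqrt{1-(m/\RE\lambda_j)^2}$. The $j$th term becomes $g_m(2\RE\lambda_j)/2$. Hence
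\begin{equation}
\label{excess}
\sum_jg_m(2\RE\lambda_j)\leq\frac12\int(|u|-m)_+^2\,dt.
\end{equation}
The case $m=0$, which is the classical trace inequality, follows by monotone convergence. In particular $E_m^+(R_1,\dots,R_n)\geq\sum_jg_m(R_j)$.

\subsubsection{Feedback pulses}

Consider first one species with rate $P$ and a field along a fixed axis. For $\epsilon>0$ apply the feedback law
\begin{equation}
\label{feedback}
u(\theta)=\tfrac12P\sin2\theta+\beta(\theta)+\epsilon,\qquad\beta(\theta)=\big(\tfrac12P\sin2\theta-m\big)_+,
\end{equation}
until $\theta=\pi/2$. By (\ref{angle}), $\dot\theta=\beta+\epsilon$, so the duration is at most $\pi/(2\epsilon)$. Since $(u-m)_+\leq2(\beta+\epsilon)$,
\begin{equation}
\label{onecost}
E^+=\int_0^{\pi/2}\frac{(u-m)_+^2}{2(\beta+\epsilon)}\,d\theta\leq g_m(P)+\pi\epsilon.
\end{equation}
If $P>2m$, the law has two switching angles, the roots of $P\sin2\theta=2m$, and between them it tends to $u=P\sin2\theta-m$ as $\epsilon\to0$. For $m=0$ this limit is the case $\kappa=0$ of the feedback law in \cite{Stefanatos09,SL}.

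Apply the same function of time to a species with rate $R$. Let $\theta_R$ be its flip angle and $\zeta(R,P)$ its final value of $z$. Then
\[
\frac d{dt}(\theta_R-\theta)=-\frac R2(\sin2\theta_R-\sin2\theta)+\frac{P-R}2\sin2\theta.
\]
The first term on the right is a bounded multiple of $\theta_R-\theta$. So the final value of $\theta_R-\pi/2$ has the sign of $P-R$. By continuity, $\zeta(R,P)$ has the sign of $R-P$ when $P$ is close to $R$.

For fixed $R\neq P$, the final value of $|\theta_R-\pi/2|$ is positive and at most $(R+P)\pi/(4\epsilon)$, so $\zeta(R,P)\neq0$ for large $\epsilon$. Also, $\zeta(R,P)$ is real analytic in $\epsilon>0$, as we see by taking $\theta$ as the independent variable in the linear system (\ref{bloch}). Given distinct $R_1,\dots,R_n$, we can therefore fix an arbitrarily small $\epsilon$ such that $\zeta(R_k,R_j)\neq0$ for all $j\neq k$.

Now apply in succession the pulses (\ref{feedback}) designed for $P_1,\dots,P_n$, separated by pauses of length $T$, where $(P_1,\dots,P_n)$ ranges over the cube $|P_j-R_j|\leq\eta$. Each pause multiplies the transverse magnetization of species $k$ by $e^{-R_kT}$. As $T\to\infty$, its final longitudinal magnetization $z_k$ thus tends to
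\[
\prod_{j=1}^n\zeta(R_k,P_j),
\]
uniformly on the cube. For small $\eta$, this product is strictly positive on one of the faces $P_k=R_k\pm\eta$ and strictly negative on the other. For large $T$ the same holds for $z_k$, for every $k$. These are the hypotheses of the Poincar\'e--Miranda theorem, which gives a point of the cube where $z_1=\dots=z_n=0$.

By (\ref{onecost}), the resulting pulse has $E^+\leq\sum_jg_m(R_j+\eta)+n\pi\epsilon$. Since $\epsilon$ and $\eta$ can be arbitrarily small, the lower bound is exact. If all $R_j<2m$, these pulses satisfy $|u|\leq m$ for small $\epsilon$ and $\eta$.

\subsection{Other Powers of the Control}

\subsubsection{$p\geq2$}

Let $u\in L^p$ with $2<p<\infty$, so that $u\in L^2+L^\infty$. Following Aizenman and Lieb \cite{AL}, multiply (\ref{excess}) by $(p-1)(p-2)m^{p-3}$ and integrate over $m>0$. With (\ref{gint}) this gives
\[
2\int_0^{\pi/2}(\sin2\theta)^{p-1}\,d\theta\;\sum_j(\RE\lambda_j)^{p-1}\leq\frac1p\int|u|^p\,dt,
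\]
that is,
\begin{equation}
\label{LT}
\sum_j(\RE\lambda_j)^{p-1}\leq c_p\int|u|^p\,dt,\qquad c_p=\frac{\Gamma\big(\frac{p+1}2\big)}{2\sqrt\pi\,\Gamma\big(\frac p2+1\big)}.
\end{equation}
For $p=2$ this is (\ref{excess}) with $m=0$. The constant has the semiclassical form $c_p=\pi^{-1}\int_0^1(1-k^2)^{(p-1)/2}dk$, and (\ref{rect}) with $\tau\to\infty$ shows that it cannot be lowered.

\subsubsection{$1<p<2$}

In this range (\ref{LT}) fails with any constant. We use a classical $n$-soliton potential \cite{ZS} and verify the properties that we need. Let $\Lambda=\diag(\lambda_j)$ with distinct $\lambda_j\in[1,2]$. Define the rows $a_0=(e^{\lambda_jt})_j$ and $b_0=(e^{-\lambda_jt})_j$, the positive definite Cauchy matrix $H=(1/(\lambda_j+\lambda_k))_{j,k}$, and
\[
\Omega=e^{t\Lambda}He^{t\Lambda}+e^{-t\Lambda}He^{-t\Lambda},\qquad S=\Omega^{-1}.
\]
Then
\begin{equation}
\label{S}
\dot S=S(b_0^*b_0-a_0^*a_0)S,\qquad\Lambda S+S\Lambda=S(a_0^*a_0+b_0^*b_0)S.
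\end{equation}
These identities show that $a=b_0S$ and $b=a_0S$ solve the differential equations in (\ref{schur}) with the real scalar potential $u=2b_0Sa_0^*$. The second identity also gives
\[
a_0Sa_0^*+b_0Sb_0^*=2\Tr\Lambda,\qquad a^*a+b^*b=\Lambda S+S\Lambda.
\]
So $u$ is bounded, and the $j$th column of the solution has squared length $2\lambda_jS_{jj}$. This is positive and decays exponentially at both ends. Hence every $\lambda_j$ is an eigenvalue.

The even function $\phi=\ln\det\Omega$ satisfies
\[
\dot\phi=a_0Sa_0^*-b_0Sb_0^*=2ba_0^*-2\Tr\Lambda,\qquad\ddot\phi=2u\,aa_0^*=u^2.
\]
Thus $|\dot\phi|\leq2\Tr\Lambda$ and $\int u^2\,dt\leq8n$. Moreover $\phi(0)=n\ln2+\ln\det H$ and $\phi(T)\geq2T\Tr\Lambda+\ln\det H$, so for every $T>0$
\[
\int_0^Ttu^2\,dt=T\dot\phi(T)-\phi(T)+\phi(0)\leq n\ln2.
\]
Therefore $\int(1+|t|)u^2\,dt\leq10n$, and H\"older's inequality gives
\[
\int|u|^p\,dt\leq(10n)^{p/2}\Big(\int(1+|t|)^{-p/(2-p)}\,dt\Big)^{1-p/2}.
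\]
The last integral is finite because $p>1$. So $\int|u|^p\,dt=O(n^{p/2})=o(n)$, whereas $\sum_j\lambda_j^{p-1}\geq n$.

\subsection{Summary of the Results}

For the Bloch system (\ref{bloch}), with free duration and free final radii, we have proved the following.
\begin{itemize}
\item \textit{Bounded control.} For $n\geq1$ and $0<\bar R<2m$,
\begin{equation}
\label{main1}
n\,e_m(\bar R)\leq E_m(n,\bar R)\leq(n+1)\,e_m(\bar R),
\end{equation}
with $e_m$ given by (\ref{alpha}) and (\ref{e}). The lower bound applies to every set of $n$ distinct rates with mean $\bar R$. The upper bound comes from a rectangular pulse and one particular such set.
\item \textit{Control in excess of the bound.} For $m\geq0$ and any distinct $R_1,\dots,R_n>0$,
\begin{equation}
\label{main2}
E_m^+(R_1,\dots,R_n)=\sum_{R_j>2m}\Big(\sqrt{R_j^2-4m^2}-2m\arccos\frac{2m}{R_j}\Big).
\end{equation}
\end{itemize}
For the operator (\ref{L}) with a potential $u:\mathbb R\to\mathbb C^q$, counting the eigenvalues in the open right half-plane with algebraic multiplicity, we have proved the following.
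\begin{itemize}
\item If $u\in L^2$ and $|u|\leq m$, then (\ref{convex}) holds for every continuous, convex, nondecreasing $\Phi$ on $[0,m]$ with $\Phi(0)=0$. The constant is sharp for each nonzero $\Phi$.
\item If $m\geq0$ and $(|u|-m)_+\in L^2$, then (\ref{excess}) holds. It is sharp for every prescribed finite set of distinct real eigenvalues larger than $m$.
\item If $u\in L^p$ with $2\leq p<\infty$, then (\ref{LT}) holds and $c_p$ is sharp. For $1<p<2$ no finite constant is possible, even for real scalar potentials.
\end{itemize}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}

Take first $m=1$ and ten species with mean rate $\bar R=\pi/3+\sqrt3/2\approx1.913$. Without the amplitude bound, the infimum of the energy is $\sum_jR_j\approx19.13$. With the bound, (\ref{alpha}) gives $\alpha=\pi/6$, so $e_m=\pi$. Every admissible pulse needs $E\geq10\pi\approx31.42$, whatever its shape and phase and whatever the individual rates. The rectangular pulse of duration $22\pi$ from (\ref{tau}), after the dilation of Section \ref{sec:rect}, is a $\pi/2$ pulse for ten rates with this mean and has $E\leq11\pi\approx34.56$.

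Next let $R=1$ and $m=1/4$, for which no admissible $\pi/2$ pulse exists. The switching angles of (\ref{feedback}) are $\pi/12$ and $5\pi/12$. In the limit $\epsilon\to0$ the auxiliary field acts only between them, and its energy tends to $\sqrt3/2-\pi/6\approx0.342$. By (\ref{main2}), a second species with $R=0.4$ adds nothing to the infimum, and a third with $R=2$ raises it to about $1.620$.

Finally, the potential $u=n\sech t$ has the eigenvalues $\lambda_j=j-1/2$, $j=1,\dots,n$ \cite{Satsuma}. Since $c_3=2/(3\pi)$ and $c_4=3/16$, inequality (\ref{LT}) for $p=3$ and $p=4$ reads
\[
\frac{n^3}3-\frac n{12}\leq\frac{n^3}3,\qquad\frac{n^4}4-\frac{n^2}8\leq\frac{n^4}4.
\]
This confirms the sharpness of these two constants on a family of smooth potentials.

\section{Conclusion}

For resonant species with purely transverse relaxation, we have measured the cost of an amplitude bound for simultaneous $\pi/2$ pulses in two ways. Under the bound, and for a prescribed mean rate, rectangular pulses are optimal within a factor $1+1/n$. Beyond the bound, the infimum of the excess energy is additive over distinct rates, so nothing is gained by driving the species together. Both lower bounds come from the sum rule (\ref{sumrule}), which also gives sharp limits on the soliton content of initial data for the focusing nonlinear Schr\"odinger and Manakov equations. We have not determined the exact minimum energy under the bound for an arbitrary list of individual rates. Prescribed final radii, as in \cite{SL}, and longitudinal relaxation are also left open.

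\end{document}
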